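# Exact Solution Horizons in Infinite Linear Programs with Random Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the optimal initial decisions of a discounted infinite linear program are reached exactly by its finite horizon truncations. Our programs have polytopes as policy spaces, extendable finite horizon solutions, and data of subexponential size. Their costs and right-hand sides are independent random variables whose densities have subexponential total variation. Let $\lambda$ be the exponential growth rate of the circuits of the constraints. If the interest rate $r$ exceeds $2\lambda$, then exact solution horizons of all orders exist almost surely, a cost ranging test detects them, and their tails decay at exponential rate at least $r-2\lambda$. For $\lambda>0$, both the threshold and the exponent are best possible over this class. In particular, whenever $0<r\le 2\lambda<\infty$, the class contains a program in which, almost surely, no truncation has the optimal first decision. We end with an application to dynamic network flows.

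**KEY WORDS.** Infinite horizon optimization, solution horizon, linear programming, circuits, smoothed analysis.

## CONTENTS

1. Introduction
2. The Linear Program and Its Circuits
3. Counting Shadow Edges
4. Existence of Exact Solution Horizons
5. A Stopping Criterion
6. Sharpness of the Threshold
7. Application to Network and Integer Matrices

## 1. Introduction

Suppose a planner approximates an infinite horizon problem by solving longer and longer finite horizon problems. If the decisions are discrete and the infinite horizon optimum is unique, the first decision eventually stops changing. Schochetman and Smith [15] extended this theory to continuous decisions. To do so, they relaxed equality of the initial decisions, which they regarded as the ideal, to agreement within a tolerance $\delta>0$. The horizon required may then grow without bound as $\delta\to0$.

The linear case of their infinite programs [15, section 8] lies between the two theories. The decisions are continuous, but every truncation has an optimum among finitely many vertices. Is the tolerance needed for a typical infinite linear program? We call a horizon beyond which the initial decisions are exactly optimal an *exact solution horizon*.

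Exact horizons for finite decision sets were studied by Bean and Smith [3] and by Bès and Sethi [5], and Ryan and Bean [14] perturbed costs to remove the ties that obstruct them. They are also known in models with special structure; see the bibliography of Chand, Hsu and Sethi [6] and the recent test of Prat et al. [12] for energy storage. For general infinite linear programs, Grinold [9] proved convergence of values and of subsequences of decisions. Aronson, Morton and Thompson [1] designed a forward simplex method for staircase programs and reported running times linear in the number of periods. We know of no general existence theorem for exact horizons in this setting. As we will see, uniqueness of the optimum does not suffice, even with random data.

Our goal is to determine the interest rates at which exact horizons are guaranteed. We assume the following, stated precisely in section 2.

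A. Every finite horizon feasible solution can be continued.

B. The size of the data of period $N$ is subexponential in $N$.

C. Costs and right-hand sides are independent random variables with sufficiently regular densities.

The matrix and the policy spaces are not random. The data are drawn before any decision is made, so the planner's problem is deterministic.

The answer depends on the rate $\lambda$ at which an elementary adjustment of a plan, called a circuit, can grow over time. Exact horizons exist almost surely if $r>2\lambda$, and they can fail almost surely if $r\le2\lambda$. The factor two has a simple explanation. Consider adjustments that are amplified by a factor $K$ by period $N$. The cost of that period changes their price, per unit of first decision, by about $Ke^{-rN}$. On average, up to about $K$ of them compete to become optimal. The chance of a revision is therefore governed by $K^2e^{-rN}$.

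Several ideas are borrowed. Counting edges of a planar projection under random right-hand sides is due to Kelner and Spielman [10] and was developed further by Bach, Black, Huiberts and Kafer [2]. Those analyses also randomize the plane. We need a count for a fixed plane, with the constraints within each period left unperturbed. Conditioning on all but one cost is the isolation argument used by Beier and Vöcking [4]; for related stability estimates in finite linear programs, see Friedlander et al. [8]. Our stopping criterion uses a circuit proximity argument of the kind surveyed by Ekbatani, Natura and Végh [7]. Our counterexamples are infinite, time-reversed versions of the cube of Klee and Minty [11].

Section 2 introduces the model and the rate $\lambda$. Section 3 contains the counting lemma. In section 4, we bound the expected number of late revisions and deduce the existence theorem. Section 5 gives a stopping criterion. In section 6, we show that the threshold and the tail exponent are sharp. Section 7 treats network and integer matrices.

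## 2. The Linear Program and Its Circuits

For $j=1,2,\dots$, let $Y_j\subseteq\mathbb R^{n_j}$ be a non-empty polytope, described by a fixed finite list of linear inequalities. We permit $n_j=0$, which represents a period without a decision. Let $r>0$ and $\alpha=e^{-r}$. The infinite horizon problem is

$$\min\ \sum_{j=1}^\infty\alpha^j c_j\cdot y_j$$

subject to

$$\sum_{j\le i}A_{ij}y_j\ge b_i,\qquad y_i\in Y_i,\qquad i=1,2,\dots.$$

The scalar constraints in the $i$th block inequality are the *rows* of period $i$. Any row may be declared an equation instead.

Let $X_N$ be the polytope defined by the constraints of the first $N$ periods. The $N$-horizon problem is to minimize $f_N(y)=\sum_{j\le N}\alpha^jc_j\cdot y_j$ over $X_N$, and its value is $V_N$. We write ${}_ky=(y_1,\dots,y_k)$. An unmarked norm is the maximum norm.

**Assumption A.** Almost surely, $X_1\neq\emptyset$ and, for each $N$, every point of $X_N$ is the initial segment of a point of $X_{N+1}$.

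This corresponds to Assumption L of [15].

**Assumption B.** There is a non-decreasing sequence of constants $B_N\ge1$, with $\log B_N=o(N)$, such that $B_N$ bounds:

- the numbers of variables and rows of period $N$;
- the $\ell^1$ norm of the coefficients of each such row;
- the number of faces of $Y_N$ and the norm of each of its points;
- the norm $\|c_N\|_1$.

**Assumption C.** The scalar components of $b_1,c_1,b_2,c_2,\dots$ are independent. Each component of $b_N$ or $c_N$ has a density of total variation at most $B_N$ on $\mathbb R$.

Such a density is bounded by $B_N$. For example, the uniform density on an interval of length $h$ has total variation $2/h$. We call the program *uniform* if $B_N$ can be taken constant. Assumptions A through C are in force unless we say otherwise.

**Lemma 2.1.** *Almost surely, each $N$-horizon problem has a unique optimum $x(N)$, the infinite horizon problem has a unique optimum $x^*$, and $x(N)\to x^*$ coordinatewise.*

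**Proof.** The infinite feasible region is non-empty and compact in the product topology, and it projects onto each $X_N$. On it, the $f_N$ converge uniformly to the objective. Thus optima exist, and every accumulation point of finite horizon optima is optimal.

Fix all data except the discounted cost coefficient of one variable. Each optimal value is a concave function of that coefficient, and the value of the variable in any optimum is a supergradient. Outside a countable set of coefficients the supergradient is unique. There are countably many variables and horizons, so almost sure uniqueness follows, and with it convergence. ∎

The *exact solution horizon of order $k$*, denoted $H_k$, is the least $N\ge k$ such that all optima of all $M$-horizon problems, $N\le M\le\infty$, have the same first $k$ decisions. If there is no such $N$, then $H_k=\infty$. In the language of [15], a finite $H_k$ serves every algorithm and every $\delta>0$ at once. By Lemma 2.1, for $N\ge k$, we have almost surely

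$$H_k>N\iff {}_kx(M)\ne{}_kx(M-1)\ \text{ for some }M>N.\tag{2.1}$$

The *constraint forms* of horizon $N$ are the linear left-hand sides of its rows and of the inequalities describing $Y_1,\dots,Y_N$. A non-zero vector $e=(e_1,\dots,e_N)$ is a *circuit* if the constraint forms vanishing at $e$ have common kernel $\mathbb Re$. Circuits do not depend on $b$ or $c$, and there are finitely many up to scaling. Every edge of $X_N$ is parallel to one.

A vector $e$, or an edge parallel to it, *starts* in period $t$ if $e_t$ is its first non-zero block. Its *amplification* is then $\|e\|/\|e_t\|$. Let $\kappa(t,N)$ be the largest amplification of a circuit of horizon $N$ starting in period $t$, or 1 if there is none. Define

$$\kappa_k(N)=\max_{t\le k}\kappa(t,N),\qquad \lambda=\sup_t\,\limsup_{N\to\infty}\frac{\log\kappa(t,N)}{N}.$$

We call $\lambda$ the *growth rate* of the program.

**Lemma 2.2.** *If $x,y\in X_N$, then $y-x$ is a finite sum of circuits $e^l$ such that $x+\sum_{l\in I}e^l\in X_N$ for every set $I$ of indices.*

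**Proof.** Rockafellar [13] showed that each vector $v$ in a subspace of $\mathbb R^m$ is a sum of support-minimal non-zero vectors of that subspace, whose non-zero coordinates have the same signs as those of $v$. The map sending a vector to the values of all constraint forms is injective, since the $Y_j$ are bounded. Support-minimal vectors in its image correspond to circuits. Decompose the image of $y-x$. The value of each constraint form at $x+\sum_{l\in I}e^l$ then lies between its values at $x$ and $y$. ∎

## 3. Counting Shadow Edges

We first record how a bound along parallel segments gives a bound in expectation.

**Lemma 3.1.** *Let a random vector $b\in\mathbb R^m$ have independent components with densities of total variation at most $B$. Let $v\in\mathbb R^m$, and let $Z\ge0$ be a bounded Borel function satisfying*

$$\int_0^1Z(b'+sv)\,ds\le W\quad\text{for every }b'\in\mathbb R^m.$$

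*Then $\mathbb EZ(b)\le(1+B\|v\|_1)W$.*

**Proof.** We may assume $v\neq0$. Suppose first that the densities are smooth, and let $\varphi$ be their product. A smooth function $g\ge0$ on a unit interval is bounded there by the integral of $g+|g'|$. Cut each line parallel to $v$ into translates of the segment $[0,v]$, and apply this bound to $\varphi$ on each segment. Fubini's theorem gives

$$\int Z\varphi\le W\int(\varphi+|\partial_v\varphi|)\le W(1+B\|v\|_1).$$

In general, mollify each density. Its total variation does not increase, and the products converge in $L^1$. ∎

For the rest of this section, fix $t\le N$, a number $K\ge1$, and a scalar variable $\xi$ of the $N$-horizon problem, regarded as a linear form. Put $B=B_N$ and $\nu=N-t+1$.

A direction $e$, or an edge parallel to it, is *$(\xi,t,K)$-admissible* if it vanishes before period $t$ and can be scaled so that $\xi(e)=1$ and $\|e\|\le K$. An edge of $X_N$ is a *shadow edge* for a linear form $f$ if, for some real $p$, all its points minimize $f+p\xi$ over $X_N$.

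There may be exponentially many shadow edges. The next lemma shows that, on average, few of them are admissible.

**Lemma 3.2.** *There is a finite set $G$ of non-zero vectors in $\ker\xi$, not depending on $b$, with the following property. If a fixed linear form $f$ vanishes at no point of $G$, then the expected number of admissible shadow edges for $f$ is at most $12\nu B^6K$.*

**Proof.** We classify the endpoints of edges and count each type separately. Let $A$ be the matrix of all rows of horizon $N$, and let $b_a$ denote the right-hand side of row $a$.

*Step 1: patterns.* A *pattern* $S=(F_1,\dots,F_N,R)$ consists of a non-empty face $F_q$ of each $Y_q$ and a set $R$ of rows containing all the equations. A point $x\in X_N$ has pattern $S$ if each $x_q$ is in the relative interior of $F_q$ and $R$ is the set of rows tight at $x$. The relative interior of each face of $X_N$ has a single pattern, which determines that face.

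Let $D_S$ be the product of the direction spaces of the $F_q$. Call $S$ *regular* if the rows in $R$ are linearly independent on $D_S$. An irregular pattern can occur only when $b_R$ lies in a fixed proper affine subspace. Hence, almost surely, every pattern that occurs is regular, and the corresponding face has dimension $\dim D_S-|R|$.

On passing from the interior of an edge to an endpoint, this dimension falls by one. The pattern therefore changes in exactly one of two ways:

(a) one further row $a$ becomes tight;

(b) one face $F_q=F$ is replaced by a facet $F'$ of $F$.

We call $a$, or $(q,F,F')$, the *type* of the endpoint. For an admissible edge, the type belongs to one of the periods $t,\dots,N$.

*Step 2: candidate patterns.* Let $T_S$ be the cone of vectors $d$ satisfying two conditions. First, each $d_q$ is a feasible direction for $Y_q$ at relative interior points of $F_q$. Second, $a\cdot d\ge0$ for $a\in R$, with equality for equations. This cone does not depend on $b$. It is the cone of feasible directions at any point of $X_N$ with pattern $S$, and its lineality space is $D_S\cap\ker A_R$.

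Consider the regular patterns for which this lineality space is spanned by an admissible vector $e^S$, scaled so that $\xi(e^S)=1$. For these, $T_S\cap\ker\xi$ is a pointed polyhedral cone. Let $G$ consist of generators of the extreme rays of all these cones. Call such a pattern a *candidate* if $f\ge0$ on $T_S\cap\ker\xi$. By the hypothesis on $f$, a candidate satisfies

$$f(d)>0\quad\text{for all non-zero }d\in T_S\cap\ker\xi.\tag{3.1}$$

Almost surely, the pattern of every admissible shadow edge is a candidate.

For a candidate $S$ and arbitrary $u$ and $b$, there is a unique point $x^S(u,b)$ in $\prod_q\operatorname{aff}F_q$ with $A_Rx=b_R$ and $\xi(x)=u$. It is affine in $u$, with derivative $e^S$.

*Step 3: disjointness.* Fix a type. In case (a), consider only candidates with $a\notin R$, and call row $a$ *exempt*. In case (b), consider only candidates with $F_q=F$, and call block $q$ *exempt*. Let $U_S(b)$ be the set of $u$ for which every non-exempt block of $x^S(u,b)$ is in the relative interior of its face, and every non-exempt row outside $R$ holds strictly.

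For every $b$, the sets $U_S(b)$ are pairwise disjoint. Indeed, suppose $u\in U_S(b)\cap U_{S'}(b)$, and let $x,x'$ be the corresponding points. Then

$$x'-x\in T_S\cap\ker\xi,\qquad x-x'\in T_{S'}\cap\ker\xi.$$

Here we use that an exempt row is in neither pattern, and that the two exempt blocks, if present, both lie in $\operatorname{aff}F$. By (3.1), $x=x'$. This point determines every non-exempt part of the pattern, so $S=S'$.

Let $Z(b)$ count the candidates under consideration for which some $u\in U_S(b)\cap[-B,B]$ satisfies

$$a\cdot x^S(u,b)=b_a\quad\text{in case (a)},\qquad x_q^S(u,b)\in\operatorname{aff}F'\quad\text{in case (b)}.$$

The function $Z$ is bounded and semialgebraic. Almost surely, it is at least the number of admissible shadow edges having an endpoint of the fixed type.

*Step 4: types (a).* Let $v$ be the unit vector for row $a$. Replacing $b$ by $b+sv$ changes neither $x^S$ nor $U_S$. Thus $S$ is counted in $Z(b+sv)$ only if

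$$s=a\cdot x^S(u,b)-b_a\quad\text{for some }u\in U_S(b)\cap[-B,B].$$

The right side is affine in $u$, with absolute slope at most $BK$. By disjointness, $\int_0^1Z(b+sv)\,ds\le2B^2K$. Lemma 3.1 gives $\mathbb EZ\le4B^3K$. There are at most $\nu B$ such types, so they contribute at most $4\nu B^4K$.

*Step 5: types (b).* The face $F$ is not random, but translating it is equivalent to changing $b$. Choose an affine function $g$ on $\operatorname{aff}F$ that vanishes exactly on $\operatorname{aff}F'$ and whose linear part has operator norm one. Choose $w$ parallel to $F$, with $\|w\|=1$, on which that linear part equals one. Regard $w$ as a vector supported in period $q$, and put $v=Aw$. Then

$$x^S(u+s\xi(w),\,b+sv)=x^S(u,b)+sw.$$

This translation preserves all row slacks and all blocks other than $q$. Hence $U_S(b+sv)=U_S(b)+s\xi(w)$. For $0\le s\le1$, the pattern $S$ is therefore counted in $Z(b+sv)$ only if

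$$s=-g\big(x_q^S(u,b)\big)\quad\text{for some }u\in U_S(b)\cap[-B-1,B+1].$$

The absolute slope is now at most $K$, so disjointness gives $\int_0^1Z(b+sv)\,ds\le4BK$.

Let $C_q$ be the sum of the absolute entries of $A$ in the columns of period $q$. Then $\|v\|_1\le C_q$, and $\sum_{q=t}^NC_q\le\nu B^2$ because $A$ is block lower triangular. Each period has at most $B^2$ pairs $(F,F')$. By Lemma 3.1, these types contribute at most

$$\sum_{q=t}^N4B^3K(1+BC_q)\le8\nu B^6K.$$

Adding the two contributions completes the proof. ∎

## 4. Existence of Exact Solution Horizons

To compare consecutive horizons, we introduce the cost of the last period gradually. For $N\ge2$, put

$$f^\theta(y)=f_{N-1}(y)+\theta\alpha^Nc_N\cdot y_N,\qquad y\in X_N,\quad0\le\theta\le1.$$

A *revision edge* at horizon $N$ is an edge of $X_N$ all of whose points minimize $f^\theta$ for some $\theta$.

**Lemma 4.1.** *Almost surely, if $k<N$ and ${}_kx(N)\ne{}_kx(N-1)$, then some revision edge at horizon $N$ starts in a period $t\le k$.*

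**Proof.** Suppose there is no such edge. The graph of a polytope is connected, so the first $k$ decisions have a constant value $z(\theta)$ on the optimal face of $f^\theta$. Each vertex is optimal on a closed set of parameters. Hence $z$ takes finitely many values, each on a closed set, and so is constant on $[0,1]$. But $z(0)={}_kx(N-1)$ by Assumption A, while $z(1)={}_kx(N)$. ∎

The following estimate needs no hypothesis on $\lambda$.

**Theorem 4.2.** *Let $t<N$ and $K\ge1$. The expected number of revision edges at horizon $N$ that start in period $t$ and have amplification at most $K$ is at most*

$$12(N-t+1)B_N^9\,K^2\alpha^{N-t}.$$

**Proof.** Put $B=B_N$. Every such edge is $(\xi,t,K)$-admissible for one of the at most $B$ variables $\xi$ of period $t$. Fix $\xi$ and write

$$f^\theta=g+p\xi+\theta h,$$

where $p$ is the discounted cost coefficient of $\xi$ and $h(y)=\alpha^Nc_N\cdot y_N$. Condition on all data except $p$. The density of $p$ is at most $B\alpha^{-t}$.

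Let $E$ be an admissible edge with direction $e$, where $\xi(e)=1$. Let $I_E$ be the closed set of $\theta\in[0,1]$ for which $E$ is a shadow edge for $g+\theta h$. If $E$ is a revision edge, then

$$p=-g(e)-\theta h(e)\quad\text{for some }\theta\in I_E.$$

Since $|h(e)|\le\alpha^NBK$, this has conditional probability at most $B^2K\alpha^{N-t}|I_E|$.

Now $\sum_E|I_E|$ is the integral over $\theta$ of the number of admissible shadow edges for $g+\theta h$. For each $\theta>0$, this form is independent of $b$. Its coefficients on the variables other than $\xi$ have a joint density, so almost surely it vanishes at no point of $G$. Lemma 3.2 and Fubini's theorem give

$$\mathbb E\sum_E|I_E|\le12(N-t+1)B^6K.$$

Summing over $\xi$ proves the theorem. ∎

**Remark.** Fix $t$ and $0\le\mu<r/2$. By the Borel–Cantelli lemma, almost surely, for all large $N$, every revision edge starting in period $t$ has amplification greater than $e^{\mu N}$. Late revisions can therefore occur only along rapidly growing edges.

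**Theorem 4.3 (Existence).** *Under Assumptions A through C, suppose $r>2\lambda$. Then almost surely $H_k<\infty$ for every $k$. Moreover, for each fixed $k$,*

$$\mathbb P(H_k>N)\le e^{-(r-2\lambda)N+o(N)}.$$

**Proof.** Every edge is parallel to a circuit. Thus (2.1), Lemma 4.1 and Theorem 4.2 give, for $N\ge k$,

$$\mathbb P(H_k>N)\le12\sum_{M>N}\sum_{t\le k}(M-t+1)B_M^9\,\kappa(t,M)^2\alpha^{M-t}.\tag{4.1}$$

For fixed $k$, the inner sum is at most $e^{-(r-2\lambda)M+o(M)}$. Both assertions follow. ∎

Under uniform bounds, the necessary lookahead has bounded expectation, however many decisions are required.

**Corollary 4.4.** *Suppose the program is uniform and $\kappa(t,N)\le Ce^{\mu(N-t)}$ for all $t\le N$, where $r>2\mu$. Then there is a constant $C'$ such that*

$$\mathbb P(H_k>k+n)\le C'(n+1)e^{-(r-2\mu)n},\qquad k\ge1,\ n\ge0.$$

*Consequently, $\sup_k\mathbb E(H_k-k)<\infty$, and almost surely*

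$$\limsup_{k\to\infty}\frac{H_k-k}{\log k}\le\frac1{r-2\mu}.$$

**Proof.** In (4.1), put $N=k+n$, $M=N+i$ and $t=k-j$. Summing over all $i\ge1$ and $j\ge0$ gives the first inequality. Summing that inequality over $n$ bounds the expectation. For the last assertion, apply the Borel–Cantelli lemma with $n=\lceil(1+\varepsilon)(r-2\mu)^{-1}\log k\rceil$. ∎

## 5. A Stopping Criterion

The criterion of [15, section 7] compares the cost of leaving a $\delta$-neighborhood of the current solution with a bound on all future costs. For a linear program whose initial decisions are not forced, the first quantity tends to zero with $\delta$. To certify equality, we compare costs per unit of movement instead.

Let $k\le N$, and let $x$ be $N$-horizon optimal. Define the *margin*

$$\eta_k(N)=\inf\left\{\frac{f_N(y)-V_N}{\|{}_ky-{}_kx\|}:\ y\in X_N,\ {}_ky\ne{}_kx\right\},$$

with $\inf\emptyset=\infty$. It does not depend on the choice of $x$. It is the largest amount by which any one discounted cost coefficient of the first $k$ periods may be changed, in either direction, with $x$ remaining optimal. Thus it is obtained by ordinary cost ranging. Also define

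$$\Delta_k(N)=\sum_{M>N}\alpha^MB_M\kappa_k(M).$$

**Theorem 5.1.** *Consider any fixed data satisfying Assumptions A and B. If $\eta_k(N)>\Delta_k(N)$, then $H_k\le N$.*

**Proof.** Let $M>N$ and $\delta=\alpha^MB_M\kappa_k(M)$. Suppose that $\eta_k(M-1)\ge\eta>\delta$, with $\eta$ finite. Extend an $(M-1)$-horizon optimum to a point $x\in X_M$. Given $y\in X_M$, decompose $y-x$ as in Lemma 2.2, and let $I$ index the circuits with ${}_ke^l\neq0$.

For $l\in I$, feasibility of $x+e^l$ gives $f_{M-1}(e^l)\ge\eta\|{}_ke^l\|$. Since $\|e^l\|\le\kappa_k(M)\|{}_ke^l\|$, it follows that

$$f_M(e^l)\ge(\eta-\delta)\|{}_ke^l\|.$$

The point $x+\sum_{l\notin I}e^l$ is also feasible, so its cost is at least $V_M$. Adding these inequalities and using the triangle inequality, we obtain

$$f_M(y)\ge V_M+(\eta-\delta)\|{}_ky-{}_kx\|.$$

Hence every $M$-horizon optimum begins with ${}_kx$, and $\eta_k(M)\ge\eta-\delta$.

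Now choose a finite $\eta_0$ with $\Delta_k(N)<\eta_0\le\eta_k(N)$. By induction, the first $k$ decisions never change, and all later margins are at least $\eta_0-\Delta_k(N)>0$. Since the objectives converge uniformly, the margin inequality passes to the infinite horizon problem. ∎

**Remark.** The test uses future data only through the bounds $B_M$ and $\kappa_k(M)$. Its conclusion holds for every extendable continuation obeying those bounds, so $N$ is also a forecast horizon for that class of continuations.

**Algorithm**

1. Set $N=k$.
2. Solve the $N$-horizon problem and compute $\eta_k(N)$.
3. If $\eta_k(N)>\Delta_k(N)$, stop and return the first $k$ decisions.
4. Otherwise, increase $N$ by one and return to step 2.

Let $\tau_k$ be the horizon at which the algorithm stops.

**Theorem 5.2.** *Under Assumptions A through C, if $r>2\lambda$, then the algorithm stops almost surely, and for each fixed $k$,*

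$$\mathbb P(\tau_k>N)\le e^{-(r-2\lambda)N+o(N)}.$$

**Proof.** Put $B=B_N$, $K=\kappa_k(N)$, $\Delta=\Delta_k(N)$ and $\eta=\eta_k(N)$. Suppose $\eta\le\Delta$. Almost surely $x(N)$ is a vertex, and its feasible cone is generated by the directions of its edges. By the triangle inequality, $\eta$ is the minimum of $f_N(e)/\|{}_ke\|$ over those directions with ${}_ke\ne0$.

Choose a minimizing edge, with direction $e$, and a variable $\xi$ of the first $k$ periods with $|\xi(e)|=\|{}_ke\|$. The form $f_N-\eta\operatorname{sgn}(\xi(e))\,\xi$ is non-negative on all edge directions at $x(N)$ and vanishes at $e$. Write $f_N=g+p\xi$, where $g$ has no $\xi$ term. The chosen edge is then a $(\xi,1,K)$-admissible shadow edge for $g$, and

$$\left|p+\frac{g(e)}{\xi(e)}\right|=\eta\le\Delta.$$

For fixed $\xi$, condition on all data except $p$. Each admissible shadow edge for $g$ satisfies the bound $|p+g(e)/\xi(e)|\le\Delta$ with probability at most $2\Delta B\alpha^{-k}$. Apply Lemma 3.2 as before, and sum over the at most $kB$ variables. This gives

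$$\mathbb P(\tau_k>N)\le24kNB^8\alpha^{-k}K\Delta.$$

Finally, $K\le e^{\lambda N+o(N)}$ and $\Delta\le e^{-(r-\lambda)N+o(N)}$. ∎

## 6. Sharpness of the Threshold

We construct a chain in which each optimal variable is determined by the next. For $r>\lambda$, the undiscounted prices along such a chain tend to diverge, which would break it. We keep them bounded by folding them back with a tent map.

Let $L_i>2$ be non-increasing, with limit $L$. Let $\ell_i$ be non-decreasing positive integers, and let $Q>1$. Put

$$\beta_i=Q^{-(i-1)},\qquad\sigma_i=Q/L_i,\qquad d_i=\tfrac12L_1^{-\ell_i}.$$

The *chain program*, in scalar variables $z_1,z_2,\dots$, is

$$\min\ \sum_i\beta_i\gamma_iz_i$$

subject to

$$z_{i+1}-L_iz_i\ge-b_i^+,\qquad z_{i+1}+L_iz_i\ge-b_i^-,\qquad|z_i|\le1-d_i.\tag{6.1}$$

The $b_i^\pm$ are uniform on $[L_i-1-(L_i-2)d_i,\ L_i-1]$. In particular, they exceed 1. The cost $\gamma_1$ is uniform on $[-1,1]$, and the other $\gamma_i$ will be uniform on subintervals of $[0,1]$ specified below. All these variables are independent. The *$m$th truncation* retains the variables $z_1,\dots,z_m$ and the constraints involving only them.

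Every feasible solution of a truncation can be continued. Indeed, $|z_i|\le1-d_i$ implies

$$L_i|z_i|-b_i^\pm\le1-2d_i\le1-d_{i+1},$$

so we may take $z_{i+1}=1-d_{i+1}$.

Define prices by

$$\pi_1=-\gamma_1,\qquad\pi_{i+1}=\sigma_i|\pi_i|-\gamma_{i+1}.\tag{6.2}$$

Almost surely none is zero, and we assume this from now on. Let $\epsilon_i$ be the sign of $\pi_i$, and let

$$s_i(z)=z_{i+1}-\epsilon_iL_iz_i+b_i^{\epsilon_i}$$

be the slack of the row selected by this sign. Comparing coefficients gives the identity

$$\sum_{i\le m}\beta_i\gamma_iz_i=\sum_{i<m}\frac{\beta_i|\pi_i|}{L_i}\big(s_i(z)-b_i^{\epsilon_i}\big)-\beta_m\pi_mz_m.\tag{6.3}$$

The equation $s_i(z)=0$ says that $z_i=\psi_i(z_{i+1})$, where

$$\psi_i(u)=\epsilon_i(u+b_i^{\epsilon_i})/L_i.$$

Call an index $i$ *good* if $\epsilon_j=-1$ for some $j$ with $i<j\le i+\ell_i$.

**Lemma 6.1.**

(i) *Suppose $\epsilon_m=-1$ and every $i<m$ is good. The unique optimum of the $m$th truncation is given by $z_m=-(1-d_m)$ and $z_i=\psi_i(z_{i+1})$ for $i<m$. It satisfies $|z_i|\le1-2d_i$ for $i<m$.*

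(ii) *Suppose every index is good and the prices are bounded. Then the chain program has a unique optimum $z^*$, and no optimum of any truncation has first coordinate $z_1^*$.*

**Proof.** Each $\psi_i$ maps $[-1,1]$ into itself and contracts by a factor less than $1/2$. Its values there have sign $\epsilon_i$, and

$$1-|\psi_i(u)|\ge(1-u)/L_i.$$

Therefore, if $z_i=\psi_i\circ\dots\circ\psi_{j-1}(z_j)$ with $z_j\in[-1,0]$ and $i<j\le i+\ell_i$, then

$$1-|z_i|\ge L_1^{-(j-i)}\ge2d_i.\tag{6.4}$$

Also, whenever $z_i$ has sign $\epsilon_i$ and $|z_{i+1}|\le1$, the unselected row has slack

$$z_{i+1}+L_i|z_i|+b_i^{-\epsilon_i}>0.\tag{6.5}$$

For (i), these inequalities show that the stated point is feasible and satisfies the stated bound. It is the unique point minimizing every term on the right of (6.3).

For (ii), contraction gives a unique sequence $z^*$ in $[-1,1]$ with $z_i^*=\psi_i(z_{i+1}^*)$ for all $i$. By (6.4) and (6.5), it is feasible, and only the selected rows are tight. Letting $m\to\infty$ in (6.3) shows that it is the unique optimum.

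Suppose $z$ is optimal for the $m$th truncation and $z_1=z_1^*$. Let $i\le m$ be the largest index such that $z$ and $z^*$ agree through $i$. If $i<m$, then $s_i(z)>0$ because $z_{i+1}\ne z_{i+1}^*$, and the other row linking $z_i$ to $z_{i+1}$ is slack by (6.5). If $i=m$, these two rows are absent.

In either case we can move $z_i$ slightly in both directions, keep $s_1=\dots=s_{i-1}=0$, and leave later variables fixed. This preserves feasibility. By (6.3) with $m$ replaced by $i$, the cost changes at the non-zero rate $-\beta_i\pi_i$. This contradicts optimality. ∎

We next assign the variables to periods. Given positive real numbers $r$ and $\lambda$, take $Q=L^{r/\lambda}$ and place $z_i$ in period

$$t(i)=1+\left\lfloor\frac{(i-1)\log Q}{r}\right\rfloor.\tag{6.6}$$

The rows linking $z_i$ to $z_{i+1}$ belong to period $t(i+1)$, and the policy spaces are the boxes in (6.1). Each period has a bounded number of variables. The undiscounted cost coefficient of $z_i$ is $\beta_ie^{rt(i)}\gamma_i$, where $1<\beta_ie^{rt(i)}\le e^r$. The $N$-horizon problem is the $m(N)$th truncation, with

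$$m(N)=\frac{\lambda N}{\log L}+O(1).$$

To identify the circuits, link $i$ to $i+1$ when $|e_{i+1}|=L_i|e_i|\neq0$. Restricting a vector $e$ to a maximal linked interval preserves the vanishing of every constraint form that vanishes at $e$. Hence a circuit is supported on one such interval. Conversely, any non-zero vector supported on one linked interval is a circuit. Thus $\kappa(t,N)\le\kappa(1,N)=\prod_{i<m(N)}L_i$, and the growth rate is exactly $\lambda$.

**Theorem 6.2 (Non-existence).** *For every $0<r\le2\lambda<\infty$, there is a program satisfying Assumptions A through C, with interest rate $r$ and growth rate $\lambda$, for which almost surely*

$${}_1x(N)\ne{}_1x^*\quad\text{for every }N.$$

*If $r<2\lambda$, the program can be chosen uniform.*

**Proof.** If $r<2\lambda$, take $L_i=L>2$ so close to 2 that $\sigma_i=L^{r/\lambda-1}<2$. If $r=2\lambda$, take $L_i=2+i^{-1/2}$, so that $Q=4$ and again $\sigma_i<2$. In both cases put

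$$\zeta_i=1-\tfrac12\max(\sigma_i,1),$$

and let $\gamma_{i+1}$ be uniform on $[1-\zeta_i,1]$. If $|\pi_i|\le1$, then (6.2) gives

$$-1\le\pi_{i+1}\le(2-2\zeta_i)|\pi_i|-1+\zeta_i\le|\pi_i|-\zeta_i.\tag{6.7}$$

Hence all prices lie in $[-1,1]$.

Let $\ell_i$ be the least $\ell$ with $\zeta_i+\dots+\zeta_{i+\ell-1}\ge1$. This sequence is non-decreasing because the $\zeta_i$ are non-increasing. By (6.7), the prices $\pi_{i+1},\dots,\pi_{i+\ell_i}$ cannot all be positive. Every index is therefore good, and Lemma 6.1(ii) applies.

It remains to check the densities. If $r<2\lambda$, the parameters $L_i,\zeta_i,\ell_i,d_i$ are constant, so the program is uniform. If $r=2\lambda$, then $\zeta_i\ge1/(3\sqrt i)$ and $\ell_i=O(\sqrt i)$. The intervals carrying the random data of index $i$ then have length at least $e^{-O(\sqrt i)}$. We may thus take $\log B_N=O(\sqrt N)$. ∎

Above the threshold, the same construction shows that the exponent in Theorems 4.3 and 5.2 cannot be increased.

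**Theorem 6.3.** *Let $r>2\lambda>0$ and $\varepsilon>0$. There is a uniform program satisfying Assumptions A through C, with interest rate $r$ and growth rate $\lambda$, such that*

$$\mathbb P(H_1>N)\ge e^{-(r-2\lambda+\varepsilon)N}\quad\text{for all large }N.$$

**Proof.** Take constants $L_i=L>2$ and $\ell_i=\ell\ge2$. Now $\sigma_i=\sigma=L^{r/\lambda-1}>2$. Put $\rho=1/(\sigma-1)<1$, and let $\gamma_2,\gamma_3,\dots$ be uniform on $[(1+\rho)/2,1]$.

The inverse branches of (6.2) are $u\mapsto\pm(u+\gamma_{i+1})/\sigma$. They map $[-\rho,\rho]$ into $(0,\rho]$ and $[-\rho,0)$, respectively. Conditionally on $\gamma_2,\gamma_3,\dots$, each sequence of $n$ initial signs therefore occurs on an interval of values of $\pi_1$ of length $2\rho\sigma^{-n}$. Its probability is at least $\rho\sigma^{-n}$.

Let $m=m(N)$, and let $m'=m+O(1)$ be the next larger value of $m(\cdot)$. Consider the event that $\epsilon_i=-1$ for $i=m$, for $i=m'$, and for every multiple $i$ of $\ell$ below $m'$. Its probability is at least

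$$\rho\,2^{m'-m'/\ell-2}\sigma^{-m'}.$$

On this event, Lemma 6.1(i) applies to both truncations. The $m$th coordinate of one optimum is $-(1-d_m)$, while that of the other has absolute value at most $1-2d_m$. The maps $\psi_i$ are injective, so the first coordinates differ. Thus $H_1>N$, and

$$\liminf_{N\to\infty}\frac{\log\mathbb P(H_1>N)}N\ge\lambda\Big(1-\frac1\ell\Big)\frac{\log2}{\log L}-(r-\lambda).$$

The right side tends to $2\lambda-r$ as $L\downarrow2$ and $\ell\to\infty$. ∎

Some condition on the costs is needed to exclude ties. Random costs alone already give uniqueness, by the proof of Lemma 2.1. They do not give exact horizons, even when the circuits do not grow.

**Proposition 6.4.** *For every $r>0$, there is a program with $\kappa(t,N)=1$ for all $t\le N$ that satisfies Assumptions A through C with constant $B_N$, except that its right-hand sides are fixed, and for which almost surely no finite horizon optimum has the optimal first decision.*

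**Proof.** Take the chain program with $L_i=3$, $Q=9/2$ and $b_i^\pm=2$. Then $\sigma_i=3/2$. Choose $\gamma_i$ and $\ell_i$ as in the proof of Theorem 6.2, so that Lemma 6.1(ii) applies almost surely. Substitute $y_i=3^{-(i-1)}z_i$. The rows become

$$y_{i+1}\pm y_i\ge-2\cdot3^{-i},$$

and the objective becomes $\sum_i(2/3)^{i-1}\gamma_iy_i$. Every circuit now has amplification one. Assign periods by (6.6), with $3/2$ in place of $Q$. ∎

**Remark.** These results determine the threshold over the class of programs with a given growth rate. They do not say that every program with $r\le2\lambda$ lacks exact horizons. We also leave open whether a *uniform* program can lack them with positive probability at $r=2\lambda>0$.

## 7. Application to Network and Integer Matrices

For many models the amplification can be bounded directly from the matrix.

**Theorem 7.1.** *Consider a uniform program satisfying Assumptions A through C. Suppose the $Y_j$ are boxes, described by their bounds, and the matrix of rows is totally unimodular at every horizon. Then, for every $r>0$:*

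(i) *almost surely, exact solution horizons of all orders exist and the algorithm of section 5 stops;*

(ii) $\sup_k\mathbb E(H_k-k)<\infty$;

(iii) *almost surely, for every $\varepsilon>0$ and all large $N$, the solution $x(N)$ equals $x^*$ in all but at most the last $(1+\varepsilon)r^{-1}\log N$ of its periods.*

**Proof.** Adjoining signed unit rows preserves total unimodularity. By Cramer's rule, every circuit is a multiple of a vector with entries $0,\pm1$. Hence $\kappa(t,N)=1$. Apply Theorems 4.3 and 5.2, and Corollary 4.4 with $\mu=0$. ∎

For example, consider a minimum cost flow problem on a time-expanded network. Each node has a balance equation, and each arc belongs to the period of its earlier endpoint. Suppose the numbers of nodes and arcs per period, the degrees, the capacities, the supplies and the costs are uniformly bounded. Suppose also that all node supplies and arc costs are independent, with densities of uniformly bounded total variation. Assumption A holds if each node has outside purchase and disposal arcs of sufficient capacity, and Theorem 7.1 then applies. The supplies and capacities are real numbers, so integrality cannot be used to reduce this problem to one with finite decision sets.

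For general integer matrices we obtain a finite, though much larger, sufficient interest rate.

**Proposition 7.2.** *Suppose Assumptions A through C hold with $B_N=B$, and every constraint form has integer coefficients and $\ell^1$ norm at most $B$. If $r>2B\log B$, then the conclusions of Theorems 4.3 and 5.2 hold, as do those of Corollary 4.4 with $\mu=B\log B$.*

**Proof.** Let $e$ be a circuit of horizon $N$ starting in period $t$. Restrict the forms vanishing at $e$ to the $n\le B(N-t+1)$ variables of periods $t,\dots,N$. Their common kernel is still a line. By Cramer's rule and Hadamard's inequality, it contains a non-zero integer vector with entries at most $B^{n-1}$ in absolute value. The first non-zero block of that vector has norm at least one. Hence $\kappa(t,N)\le B^{B(N-t+1)}$, and the cited results apply. ∎
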